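# Feature learning of arbitrarily wide two-layer ReLU networks from many outputs: Bayes optimality in polynomial time under power-law decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning is expected to let a neural network predict as well as if its hidden layer were known. We study when this is possible in polynomial time for a two-layer ReLU network with $m$ outputs. The inputs follow any distribution on the unit ball, the first layer is any matrix of Frobenius norm at most one, the second layer is Gaussian, and the noise is Gaussian with known variance. The width is unrestricted and may far exceed both $m$ and the sample size $n$.

We propose a convex criterion whose value controls the predictive risk. Suppose that the Bayes risk of an oracle who knows the first layer is $O(n^{-b})$ for some $b\in(0,1]$. Then minimizing the criterion gives risk $O(\min\{n,m\}^{-b^2/8})$, with no further dependence on the dimension or the width. Moreover, ridge regression on the learned features attains the oracle Bayes risk of a new output up to any additive error, using polynomial time and polynomially many examples and outputs.

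The need for a decay condition is computational. With unlimited computation, the guarantee for a new output holds without one. If Learning With Errors is hard, no polynomial-time algorithm achieves it when power-law decay is weakened to any fixed polylogarithmic decay.

## 1 Introduction

If a regression function is a Gaussian combination of hidden features, ridge regression on those features is Bayes optimal. A kernel chosen without knowing the features can need exponentially many examples. The purpose of feature learning is to close this gap.

Suzuki and Suzuki (2024) formulated this goal for regression with many outputs that share a hidden layer. For two-layer linear networks, they proposed a criterion with a degrees-of-freedom penalty and compared it with the Bayes risk of an oracle who knows the distribution of the signals. They left two problems open: minimizing the criterion with a guarantee, and replacing the identity activation by ReLU.

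For ReLU these problems are linked, because the main obstacle is computational. With one output and worst-case weights, even very narrow networks are hard to learn under a cryptographic assumption (Daniely and Vardi, 2021). The polynomial-time algorithms of Ge et al. (2019) and Bakshi et al. (2019) use many outputs, but they restrict the input distribution and need at least as many outputs as neurons. This excludes the wide limit (Neal, 1996), in which the outputs are Gaussian processes and no neuron need be a linear function of them. We therefore ask:

*Can a polynomial-time algorithm learn features that are as good as the unknown hidden layer, whatever its width and whatever the input distribution?*

### 1.1 Contributions

All results assume bounded inputs, a norm-bounded first layer, a Gaussian second layer and Gaussian noise of known variance (Assumption 1).

- We propose a convex criterion whose value bounds the risk of every candidate (Theorem 1). If the oracle has a power-law learning curve, so does the minimizer of the criterion, as the numbers of examples and outputs grow (Theorem 2). Any decay $i^{-a}$ of the feature eigenvalues with $a>1$ suffices, while $a=1$ holds for every network.
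- Under the same decay condition, the learned features attain the oracle Bayes risk of a new output, with leading constant one and a polynomially small additive error (Theorem 3).
- With unlimited computation, this last guarantee needs no decay condition (Proposition 2). Under the Learning With Errors (LWE) assumption, polylogarithmic decay is not enough for any polynomial-time algorithm (Theorem 4).

### 1.2 Related work

**Learning the prior of a linear model.** Besides Suzuki and Suzuki (2024), Jin et al. (2024) estimate the covariance of the signals across tasks and use it in generalized ridge regression. We take the multi-output formulation and the spectral benchmark from the former paper, but use none of its theorems. Its criterion sees the first layer only through the training features, so it leaves the features of a new input undetermined when the dimension exceeds the sample size. Our criterion includes the test input for this reason.

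**Learning two-layer ReLU networks.** The closest algorithms are those of Ge et al. (2019), for symmetric inputs, and Bakshi et al. (2019), mainly for Gaussian inputs. Both recover the weights under rank conditions. We only predict. Networks with positive output weights can be learned in polynomial time under Gaussian inputs (Zheng, 2026; see also Diakonikolas et al., 2026). For arbitrary inputs, polynomial approximation gives running times exponential in the inverse accuracy (Goel et al., 2017). Daniely (2026) shows that many auxiliary labels make certain hierarchical models learnable.

**Techniques.** The quadratic description of ReLU and its semidefinite relaxation appear in the verification of known networks (Raghunathan et al., 2018). Ge et al. (2019) linearize related identities to detect neurons, and Gollakota et al. (2023) use moment matching as a certificate. Our hardness proof draws on the smoothing of lattice cosets (Micciancio and Regev, 2007) and on reductions that hide periodic structure in the inputs or the activation (Bruna et al., 2021; Song et al., 2021). Here the periodic structure lies in the distribution of the neurons.

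## 2 Problem settings and notations

**Multi-output regression.** Let $W\in\mathbb R^{k\times d}$ and $h(x)=(Wx)_+$. We observe $2n$ i.i.d. inputs $x_t\sim P_x$ with labels
$$y_t^{(j)}=\beta_j^\top h(x_t)+\epsilon_t^{(j)},\qquad j=1,\dots,m .$$
The learner does not know $W$, $k$, $P_x$ or the $\beta_j$. Biases can be included through a constant input coordinate.

**Assumption 1.** *We have $\|x\|\le1$ almost surely and $\|W\|_F\le1$. The inputs, the vectors $\beta_j\sim\mathcal N(0,I_k)$ and the noises $\epsilon_t^{(j)}\sim\mathcal N(0,\sigma^2)$ are independent. The value $\sigma\in(0,1]$ is known.*

For example, $W$ may consist of $k$ arbitrary directions scaled by $k^{-1/2}$, with $k$ as large as we like.

Put $A=m^{-1/2}(\beta_1,\dots,\beta_m)^\top$, $f(x)=Ah(x)$ and $y_t=m^{-1/2}(y_t^{(j)})_{j\le m}$. The predictive risk of $\hat f$ is $\mathbb E\|\hat f(x)-f(x)\|^2$ for a fresh input $x$. This is the squared error averaged over the outputs. Expectations are over all randomness, with $W$ and $P_x$ fixed.

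**Oracle and spectrum.** Let $R_{\rm opt}(n)$ be the Bayes risk for one output with $n$ examples when $W$ is known. It is attained by ridge regression with penalty $\sigma^2$ and kernel $\kappa(x,x')=h(x)^\top h(x')$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[hh^\top]$, and define
$$U(\lambda)=\sum_i\min\{\lambda,\mu_i\}.$$
The number $U(\sigma^2/n)$ is the analogue of the benchmark $U_{\rm NN}$ of Suzuki and Suzuki (2024). Since $\sum_i\mu_i\le1$, we always have $U\le1$ and $\mu_i\le1/i$.

**Notations.** We write $a\lesssim b$ or $a=O(b)$ for inequalities up to an absolute constant. Tuples of vectors and matrices are treated as vectors with the Euclidean norm.

## 3 Main results

### 3.1 Selecting features by a convex criterion

We do not parametrize the first layer. Instead we choose the predictions directly, so that their joint moments with the inputs resemble those of the data.

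The first $n$ examples serve as labeled data. The other $n$ inputs and the test input, in uniformly random order, form the *pool*. To each pool input $x_t$ we assign a pair
$$g_t\in\mathbb R^m,\qquad G_t\in\mathbb R^{m\times m},\qquad G_t\succeq g_tg_t^\top. \tag{3.1}$$
These are the first two moments of a guess for $f(x_t)$. Define
$$\tilde\Lambda=(g,\;G,\;gx^\top)\ \text{ on the pool},\qquad \Lambda=(y,\;yy^\top,\;yx^\top)\ \text{ on the labeled data}.$$
Write $\mathbb E_{\rm pool}$ and $\mathbb E_{\rm lab}$ for the two empirical averages. The criterion is
$$
\begin{aligned}
R={}&\big|\mathbb E_{\rm pool}\operatorname{Tr}G+\sigma^2-\mathbb E_{\rm lab}\|y\|^2\big|
+\big\|\mathbb E_{\rm pool}\tilde\Lambda-\mathbb E_{\rm lab}\Lambda\big\|\\
&+\sup_{\|\varphi\|\le1}\Big\{\mathbb E_{\rm pool}\langle\varphi,\tilde\Lambda\rangle^2-\mathbb E_{\rm lab}\langle\varphi,\Lambda\rangle^2\Big\}.
\end{aligned}
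$$
Both $R$ and the constraint (3.1) are convex. The last term is the positive part of the largest eigenvalue of an explicit matrix.

**Theorem 1.** *Suppose Assumption 1 holds. Let $(g_t,G_t)$ be any random family satisfying (3.1), which may depend on the data and on the true network. Let $\eta\ge1/m$ satisfy $\mathbb E R^2\le\eta^2$, and put*
$$\lambda=\eta+U(\eta),\qquad \Delta=\lambda+U(\lambda).$$
*Then*
$$\mathbb E\,\mathbb E_{\rm pool}\|g-f(x)\|^2\lesssim\Delta^{1/4}+\Delta .$$

The mechanism is as follows. A neuron with pre-activation $z_i$ satisfies $h_i(h_i-z_i)=0$, and $h_i$ is the larger root of this equation. If $h_i$ were a linear function of the outputs, the last term of $R$ would transfer the equation to the pool. Matching the means would then select the larger root. The algorithm never needs to find the neuron.

When $k\gg m$, a neuron can be decoded from the outputs only approximately, and only in mean square. This is not enough, because the square of the quadratic equation involves the fourth moment of the decoding error, which may be large.

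We therefore use a different decoder in each factor of the equation. A coarse decoder at spectral scale $\lambda$ has moderate size. A fine decoder at scale $\eta$ is accurate enough that its error remains small after multiplication by the coarse one. This is why $U$ is applied twice, and why no moment condition on the features is needed.

### 3.2 Evaluation of the minimum of the criterion

Minimize $R$ to within $1/n$, and let $\hat f(x)$ be the vector $g$ assigned to the test input. To obtain a rate we use a capacity condition of the kind standard in kernel regression (Caponnetto and De Vito, 2007).

**Assumption 2.** *For some $K\ge1$ and $b\in(0,1]$, we have $U(\lambda)\le K\lambda^b$ for all $\lambda>0$.*

It holds with $b=1-1/a$ if $\mu_i=O(i^{-a})$ for some $a>1$. It also holds whenever the oracle learns at a power-law rate, by the following bound of Opper and Vivarelli (1999).

**Proposition 1.** *Under Assumption 1, $R_{\rm opt}(n)\ge U(\sigma^2/n)/2$. Consequently, if $R_{\rm opt}(n)\le K_0n^{-b}$ for all $n$, with $K_0\ge1$ and $b\in(0,1]$, then Assumption 2 holds with $K=4K_0/\sigma^2$.*

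**Theorem 2.** *Under Assumption 1, $\hat f(x)$ can be computed in time polynomial in $n$, $m$, $d$ and the bit length of the data. Its predictive risk obeys the bound of Theorem 1 with $\eta=C\min\{n,m\}^{-1/2}$, where $C$ is an absolute constant. If Assumption 2 also holds, then*
$$\mathbb E\|\hat f(x)-f(x)\|^2\lesssim\sqrt K\,\min\{n,m\}^{-b^2/8}.$$

The estimator does not use $K$ or $b$. The width appears in neither the bound nor the running time.

### 3.3 Bayes risk optimality

We measure the quality of the learned features on a new output $f_0=\beta_0^\top h$, where $\beta_0\sim\mathcal N(0,I_k)$ is independent of the data. This output is observed with noise $\mathcal N(0,\sigma^2)$ at $n_0$ fresh inputs. No predictor of $f_0$ has risk below $R_{\rm opt}(n_0)$.

Let $\phi(x)$ be the projection of $\hat f(x)$ onto the unit ball of $\mathbb R^m$. Let $\hat f_0$ be ridge regression on the features $\phi$, with penalty $\sigma^2$.

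**Theorem 3.** *Under Assumptions 1 and 2,*
$$\mathbb E\big(\hat f_0(x)-f_0(x)\big)^2-R_{\rm opt}(n_0)\lesssim n_0^3\,\sigma^{-4}K^{1/4}\min\{n,m\}^{-b^2/16}.$$
*In particular, for fixed $b$, risk at most $R_{\rm opt}(n_0)+\delta$ is attained with $n$, $m$ and running time polynomial in $d,n_0,K,1/\sigma,1/\delta$.*

### 3.4 Hardness without power-law decay

Statistically, this guarantee does not require Assumption 2.

**Proposition 2.** *Under Assumption 1 alone, there is an estimator of $f_0$, not claimed to be efficient, whose risk exceeds $R_{\rm opt}(n_0)$ by $O(n_0^3\sigma^{-4}\min\{n,m\}^{-1/2})$.*

For efficient algorithms the situation is different.

**Assumption 3 (LWE).** *For every integer $r\ge2$ the following holds. Let $q$ be the least prime at least $N^{r+1}$, and let $s\in\mathbb Z_q^N$ be uniform. Consider independent samples $(a,\ \langle a,s\rangle/q+e \bmod 1)$, with $a\in\mathbb Z_q^N$ uniform and $e\sim\mathcal N(0,N^{-2r})$. No randomized polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with advantage $1/3$ for all large $N$.*

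This holds unless the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time (Regev, 2009).

**Theorem 4.** *Suppose Assumption 3 holds, and fix $\sigma\in(0,1]$ and an integer $B\ge1$. No algorithm with $n$, $m$ and running time polynomial in $d,n_0,1/\delta$ attains risk at most $R_{\rm opt}(n_0)+\delta$ on the new output for all $n_0$, $\delta$ and all $(W,P_x)$ satisfying Assumption 1 and*
$$U(\lambda)\le\big(1+\log(1/\lambda)\big)^{-B}\qquad(0<\lambda\le1).$$
*This remains true if the algorithm knows $P_x$.*

Thus the same task is tractable under every power law and intractable under every polylogarithmic law. The hard networks have exponential width, and the gap $\delta$ is inverse polynomial in $d$. The theorem does not exclude approximating the Bayes risk within a constant factor.

In the construction, the neurons are spread smoothly over a secret coset of the integer lattice. Gaussian outputs reveal only the kernel, and the kernel depends on the secret only through the inner products that LWE supplies with noise. Yet the kink of the ReLU puts a periodic function of these inner products into every output. The oracle predicts this component, and an efficient learner cannot.

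## 4 Comparison with kernel ridge regression

### 4.1 When the neurons have a low-dimensional structure

Assumption 2 can follow from the geometry of the neurons alone.

**Example 1.** *Suppose that, for some $r\ge1$, $s\ge0$ and every $\xi\in(0,1]$, the normalized rows of $W$ can be covered by $r\xi^{-s}$ balls of radius $\xi$. Then, for every $P_x$, Assumption 2 holds with $K=2r$ and $b=2/(s+2)$.*

The case $s=1$ covers any number of neurons placed on polynomially many curves of bounded length. The curves may span all of $\mathbb R^d$, and the rank of the kernel may exceed any polynomial.

### 4.2 When no fixed kernel fits the features

The class covered by Theorem 2 is beyond the reach of fixed kernels. The next example uses the standard dimension argument for parities (see Kamath et al., 2020).

**Example 2.** *Let $d\ge3$ and $x=(c,1)/\sqrt d$, with $c$ uniform on $\{0,1\}^{d-1}$. For $S\subseteq\{1,\dots,d-1\}$, take the neurons*
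$$h_l(x)=d^{-2}\Big(\sum_{j\in S}c_j-l\Big)_+,\qquad l=-1,\dots,d-2 .$$
*For every fixed kernel, every $m$ and every $n\le2^{d-3}$, kernel ridge regression has risk at least $1/(32d^5)$ for some $S$. For every $S$, the estimator $\hat f$ has risk $O(\sqrt d\min\{n,m\}^{-1/8})$.*

## 5 Conclusion and future work

For norm-bounded two-layer ReLU networks with many Gaussian outputs, any power-law decay of the feature spectrum suffices to learn Bayes-optimal features in polynomial time, at any width. Under LWE, polylogarithmic decay does not suffice.

Several questions remain. We do not claim that the exponent $b^2/8$ is optimal, and the polynomials are too large for practical use. The range between polylogarithmic and power-law decay is open, as is constant-factor optimality without decay. Finally, our feature map is evaluated by a convex program. We do not know whether gradient training of a ReLU layer achieves the same guarantees.

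## A Proof of Theorem 1

*Proof.* Discard the zero rows of $W$. Let $w_i$ be the remaining rows, $\omega_i=\|w_i\|$ and $z=Wx$. Then $|z_i|\le\omega_i$, $\|\omega\|\le1$ and $\|h\|\le1$. For a fixed vector $v$ we have $\mathbb E\|Av\|^2=\|v\|^2$ and $\mathbb E\|Av\|^8\lesssim\|v\|^8$.

Let $(x,g,G)$ be a uniformly chosen member of the pool. Draw $\tilde y\sim\mathcal N(g,G-gg^\top)$, and write $\tilde{\mathbb E}$ for expectation over this draw alone. Let $(x,y)$ be a uniformly chosen labeled example. In each case $x\sim P_x$ is independent of $A$, and we evaluate $h,z,f$ at the corresponding input. By Jensen's inequality it suffices to bound $\mathbb E\|\tilde y-f\|^2$.

Let $\varphi$ be any function of $A$. The three terms of $R$ and the Cauchy–Schwarz inequality give
$$\mathbb E\|\tilde y\|^2\le\mathbb E\|h\|^2+\eta, \tag{A.1}$$
$$\big|\mathbb E\langle\varphi,\tilde\Lambda\rangle-\mathbb E\langle\varphi,\Lambda\rangle\big|\le\eta\,(\mathbb E\|\varphi\|^2)^{1/2}, \tag{A.2}$$
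$$\mathbb E\langle\varphi,\tilde\Lambda\rangle^2\le\mathbb E\langle\varphi,\Lambda\rangle^2+\eta\,(\mathbb E\|\varphi\|^4)^{1/2}. \tag{A.3}$$
If $\Delta>1$, the theorem follows from (A.1), since $\eta\le\Delta$. Assume from now on that $\Delta\le1$.

**Step 1: two decoders.** Let $P$ and $P'$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\lambda$ and above $\eta$, respectively. Since $\eta\le\lambda$, the difference $P'-P$ is also a projection. Let $p_i$ be the $i$th column of $P$, and put
$$\ell_i=\|p_i\|^2,\qquad \tau_i=\mathbb E(h-Ph)_i^2,\qquad \bar h=PA^\top y,\qquad \tilde h=PA^\top\tilde y .$$
Primed quantities are defined in the same way from $P'$. The sum of the $\ell_i$ is the rank of $P$, and the sum of the $\tau_i$ is the sum of the remaining eigenvalues. Hence
$$\sum_i(\tau_i+\lambda\ell_i)=U(\lambda),\qquad \sum_i(\tau_i'+\eta\ell_i')=U(\eta). \tag{A.4}$$

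Given $x$, the variable $\bar h_i=\frac1m\sum_j(\beta_j^\top p_i)\,y^{(j)}$ is an average of $m$ i.i.d. terms. Each is a product of two centered Gaussians with variances $\ell_i$ and at most $2$. Its mean is $(Ph)_i$, which is at most $\sqrt{\ell_i}$ in absolute value, and its fourth central moment is $O(\ell_i^2/m^2)$. As $1/m\le\eta$,
$$\mathbb E[\bar h_i^4\mid x]^{1/2}\lesssim\ell_i,\qquad \mathbb E[(\bar h_i-h_i)^4\mid x]^{1/2}\lesssim(h-Ph)_i^2+\eta\ell_i . \tag{A.5}$$
The same bounds hold with primes. By (A.4), we obtain $\mathbb E\|\bar h-\bar h'\|^2\lesssim\Delta$. The conditional mean and variance also give
$$\mathbb E\|\bar h\|^2=\mathbb E\|Ph\|^2+O(\eta\operatorname{rank}P)=\mathbb E\|h\|^2+O(\Delta).$$

For a fixed projection $Q$ we have $\mathbb E\|AQA^\top\|_F^2\le\mathbb E\|AQ\|_F^4\lesssim(\operatorname{rank}Q)^2$. Apply (A.2) to $\varphi=(0,AQA^\top,0)$ with $Q=P$ and with $Q=P'-P$. Since $\eta\operatorname{rank}P'\le\Delta$,
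$$\big|\mathbb E\|\tilde h\|^2-\mathbb E\|h\|^2\big|\lesssim\Delta,\qquad \mathbb E\|\tilde h-\tilde h'\|^2\lesssim\Delta. \tag{A.6}$$
Applying (A.2) to $\varphi=(AP\omega,0,0)$ gives
$$\big|\mathbb E\,\omega^\top(\tilde h-h)\big|\le\eta+\mathbb E\|h-Ph\|\lesssim\sqrt\Delta. \tag{A.7}$$

**Step 2: transferring the quadratic equation.** Let
$$\varphi_i=\big(0,\ (Ap_i)(Ap_i')^\top,\ -(Ap_i)w_i^\top\big),$$
so that $(\mathbb E\|\varphi_i\|^4)^{1/2}\lesssim\ell_i(\ell_i'+\omega_i^2)$. On the labeled data, the identity $h_i(h_i-z_i)=0$ gives
$$\langle\varphi_i,\Lambda\rangle=\bar h_i(\bar h_i'-z_i)=(\bar h_i-h_i)(h_i-z_i)+\bar h_i(\bar h_i'-h_i).$$
For the first product we use $|h_i-z_i|\le\omega_i$. For the second we use Cauchy–Schwarz conditionally on $x$. Then (A.3) and (A.5) yield
$$\mathbb E\langle\varphi_i,\tilde\Lambda\rangle^2\lesssim\omega_i^2(\tau_i+\eta\ell_i)+\ell_i\big(\tau_i'+\eta\ell_i'+\eta\omega_i^2\big).$$
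Take square roots and sum over $i$. By Cauchy–Schwarz and (A.4),
$$\sum_i\mathbb E\big|\langle\varphi_i,\tilde\Lambda\rangle\big|\lesssim\sqrt{U(\lambda)}+\sqrt{(\operatorname{rank}P)\,(U(\eta)+\eta)}\le2\sqrt{U(\lambda)} .$$
The last inequality uses $U(\eta)+\eta=\lambda$ and $\lambda\operatorname{rank}P\le U(\lambda)$.

Now define
$$q_i=\tilde{\mathbb E}\big[\tilde h_i(\tilde h_i-z_i)\big]=\langle\varphi_i,\tilde\Lambda\rangle+\tilde{\mathbb E}\big[\tilde h_i(\tilde h_i-\tilde h_i')\big].$$
The previous bound and (A.6) give
$$\sum_i\mathbb E|q_i|\lesssim\sqrt\Delta+\big(\mathbb E\|\tilde h\|^2\;\mathbb E\|\tilde h-\tilde h'\|^2\big)^{1/2}\lesssim\sqrt\Delta. \tag{A.8}$$

**Step 3: selecting the larger root.** Apply Lemma 1 below to each neuron, with $u=\tilde h_i$ and $\xi=\Delta^{1/4}$. The multiplier $\gamma$ there depends only on $x$, so it can be taken outside $\tilde{\mathbb E}$. Summing over $i$ and using (A.7) and (A.8),
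$$\tfrac14\,\mathbb E\|\tilde h-h\|^2\le\frac1\xi\sum_i\mathbb E|q_i|+\frac\xi2-\mathbb E\,\omega^\top(\tilde h-h)\lesssim\Delta^{1/4}.$$

**Step 4: returning to the outputs.** We have $\mathbb E\|f\|^2=\mathbb E\|h\|^2$ and $\tilde y^\top f=\tilde h^\top h+\tilde y^\top A(h-Ph)$. Therefore
$$\mathbb E\|\tilde y-f\|^2=\mathbb E\|\tilde h-h\|^2+\big(\mathbb E\|\tilde y\|^2-\mathbb E\|\tilde h\|^2\big)-2\,\mathbb E\,\tilde y^\top A(h-Ph).$$
The middle term is at most $O(\Delta)$ by (A.1) and (A.6). The last term is $O(\sqrt\Delta)$, because $\mathbb E\|\tilde y\|^2\le2$ and $\mathbb E\|A(h-Ph)\|^2=\sum_i\tau_i\le\Delta$. $\square$

**Lemma 1.** *Let $\omega>0$, $|z|\le\omega$, $\xi\in(0,1]$ and $\gamma=\omega/(|z|+\xi\omega)$. Then $1/2\le\gamma\le1/\xi$, and for every $u\in\mathbb R$,*
$$\tfrac14(u-z_+)^2+\omega(u-z_+)\le\gamma\,u(u-z)+\tfrac12\xi\omega^2 .$$

*Proof.* The bounds on $\gamma$ are immediate. Put $e=u-z_+$. Then $u(u-z)=e(e+|z|)$ and $\gamma|z|=\omega-\gamma\xi\omega$. Hence
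$$\gamma\,u(u-z)=\omega e+\gamma(e^2-\xi\omega e)\ge\omega e+\tfrac\gamma2e^2-\tfrac\gamma2\xi^2\omega^2 .$$
The bounds on $\gamma$ finish the proof. $\square$

## B Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The posterior covariance of $\beta$ is $(I+\sigma^{-2}\sum_th(x_t)h(x_t)^\top)^{-1}$. By operator convexity of the inverse,
$$R_{\rm opt}(n)\ge\sum_i\frac{\mu_i}{1+n\mu_i/\sigma^2}\ge\tfrac12U(\sigma^2/n).$$
For $\lambda\le\sigma^2$, take $n=\lfloor\sigma^2/\lambda\rfloor$ to get $U(\lambda)\le2K_0(2\lambda/\sigma^2)^b$. For $\lambda>\sigma^2$, use $U\le1$. $\square$

*Proof of Theorem 2.* By the first term of $R$, every family with $R\le R(0)$ satisfies
$$\operatorname{Tr}G_t\le(n+1)\big(R(0)+\mathbb E_{\rm lab}\|y\|^2\big).$$
We may therefore minimize over a convex body with explicit inner and outer radii. Values and subgradients of $R$, and separating hyperplanes for (3.1), are obtained from eigenvector computations of polynomial size. The ellipsoid method (Grötschel et al., 1988) finds a feasible $1/n$-minimizer in polynomial time.

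Next we evaluate $R$ at the true values $g_t=f(x_t)$ and $G_t=g_tg_t^\top$. Given $A$, every empirical average in $R$ is a mean of at least $n$ i.i.d. terms. This includes the averages of $\Lambda\Lambda^\top$ and $\tilde\Lambda\tilde\Lambda^\top$. Since $\mathbb E\|y\|^8+\mathbb E\|f\|^8\lesssim1$, each average has mean squared Euclidean distance $O(1/n)$ from its conditional mean.

It remains to compare the conditional means. In the first term of $R$ they cancel. For the other two terms, note that at a common input
$$\mathbb E[\Lambda\mid A,x]=\tilde\Lambda+\Xi,\qquad \Xi=(0,\sigma^2I/m,0),\qquad\|\Xi\|\le m^{-1/2}.$$
For $\|\varphi\|\le1$, Jensen's inequality then gives
$$\langle\varphi,\tilde\Lambda\rangle^2-\mathbb E[\langle\varphi,\Lambda\rangle^2\mid A,x]\le2\|\tilde\Lambda\|\,m^{-1/2}.$$
Thus $\mathbb ER^2\lesssim1/n+1/m$ at the true values, and hence at the computed point.

The position of the test input is uniform and independent of the ordered pool, the labeled data and $A$. Its expected error therefore equals the expected average error over the pool, so Theorem 1 applies.

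Finally, $\eta$, $\lambda$ and $\Delta$ are $O(1)$. Under Assumption 2 we have $\lambda\lesssim K\eta^b$, and so $\Delta\lesssim K\lambda^b\lesssim K^2\eta^{b^2}$. This gives the stated rate. $\square$

## C Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* For fixed inputs $x,x'$, possibly equal, $f(x)^\top f(x')$ has mean $\kappa(x,x')$ and variance at most $2/m$. In particular $\mathbb E(\|f\|-1)_+^2\le2/m$. Since projection is a contraction,
$$\mathbb E\|\phi-f\|^2\le2\,\mathbb E\|\hat f-f\|^2+4/m .$$
For any two of the fresh inputs, possibly the same one,
$$\mathbb E\big|\phi(x)^\top\phi(x')-\kappa(x,x')\big|\le2\big(\mathbb E\|\phi-f\|^2\big)^{1/2}+\sqrt{2/m}.$$
Theorem 2 and Lemma 2 below give the claim. $\square$

*Proof of Proposition 2.* Among the kernels of all networks with $\|W\|_F\le1$, let $\hat\kappa$ minimize, to within $1/n$,
$$L(\kappa')=\frac1n\sum_{t\le n}\Big(\big|\kappa'(x_t,x_{n+t})-y_t^\top y_{n+t}\big|+\big|\kappa'(x_t,x_t)-\|y_t\|^2+\sigma^2\big|\Big).$$
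The true kernel has $\mathbb EL(\kappa)\lesssim m^{-1/2}$. The empirical $L^1$ distance between $\hat\kappa$ and $\kappa$, on the pairs and on the diagonal, is at most $2L(\kappa)+1/n$.

The class lies in the convex hull of the functions $(w^\top x)_+(w^\top x')_+$ with $\|w\|\le1$. Its Rademacher complexity is $O(n^{-1/2})$, by the identity $4uv=(u+v)^2-(u-v)^2$ and the contraction inequality. Symmetrization and one more contraction bound both expected population distances by $O(\min\{n,m\}^{-1/2})$. Now apply Lemma 2. $\square$

**Lemma 2.** *Let $\hat\kappa$ be the kernel of a feature map of norm at most one that is independent of $\beta_0$ and of the noise of the new output. Suppose $\mathbb E|\hat\kappa-\kappa|\le\rho$ at every pair, equal or not, among the $n_0$ fresh inputs and the test input. Then ridge regression with $\hat\kappa$ and penalty $\sigma^2$ has risk at most $R_{\rm opt}(n_0)+(n_0+1)^3\sigma^{-4}\rho$.*

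*Proof.* Let $M$ be the true Gram matrix and $v$ the vector of kernel values at the test input. The posterior mean weights the labels by $\alpha=(M+\sigma^2I)^{-1}v$. Define $\hat M,\hat v,\hat\alpha$ in the same way from $\hat\kappa$. By orthogonality of conditional expectation, the excess risk equals
$$\mathbb E(\hat\alpha-\alpha)^\top(M+\sigma^2I)(\hat\alpha-\alpha)\le(n_0+1)\,\mathbb E\|\hat\alpha-\alpha\|^2 .$$
For every matrix $H$, the operator norm of $(HH^\top+\sigma^2I)^{-1}H$ is at most $1/(2\sigma)$. Hence $\|\alpha\|,\|\hat\alpha\|\le1/(2\sigma)$. Moreover,
$$\hat\alpha-\alpha=(\hat M+\sigma^2I)^{-1}\big(\hat v-v-(\hat M-M)\alpha\big),$$
so $\mathbb E\|\hat\alpha-\alpha\|\le\sigma^{-3}(n_0+1)^2\rho$. Combine this with $\|\hat\alpha-\alpha\|\le1/\sigma$. $\square$

## D Proof of Theorem 4

*Proof.* Suppose such a learner exists. We construct an LWE distinguisher for an integer $r$ chosen below. Throughout, $N$ is large and real numbers are handled to polynomially many bits.

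**The inputs.** Let $p=N\lceil\log_2q\rceil$ and $d=2p$. Encode $a\in\mathbb Z_q^N$ by its binary digits and their complements. This gives a vector $c\in\{0,1\}^d$ with exactly $p$ ones. The input is $x=c/\sqrt p$ for uniform $a$, so $P_x$ does not depend on the secret.

Fix a secret $s\ne0$ and put $\theta(a)=\langle a,s\rangle/q\bmod1$. Let $\bar s\in\mathbb R^d$ have entry $2^ls_j/q$ at the $l$th digit of $a_j$, and zero at the complements. Then $\langle\bar s,c\rangle\equiv\theta(a)\pmod1$.

**The network.** Let $\rho$ be the probability density on $\mathbb R$ proportional to
$$\left(\frac{\sin(\pi u/16)}{\pi u/16}\right)^8 .$$
For $t\in\mathbb R^d$, let $\pi_t$ be the law of a vector $w$ with independent coordinates and $\Pr(w_j=u)=\rho(u)$ for $u\in t_j+\mathbb Z$. By Lemma 3 below, this is a probability distribution.

Put $\gamma=p^{-B-3}$, and take one neuron $\sqrt{\gamma p\,\pi_{\bar s}(w)}\,w$ for each $w$. The resulting kernel is
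$$\kappa(x,x')=\gamma\,\mathbb E_{w\sim\pi_{\bar s}}\langle w,c\rangle_+\langle w,c'\rangle_+ ,$$
and $\|W\|_F^2=\gamma p\,\mathbb E\|w\|^2=O(\gamma p^2)$, which is at most $(3p)^{-B}$ for large $N$.

There are finitely many inputs. By Carathéodory's theorem, a finitely supported law has the same kernel and the same $\mathbb E\|w\|^2$, so the width may be taken finite. The law of the outputs and the nonzero eigenvalues depend only on the kernel.

Since $\operatorname{rank}\Sigma\le2^p$, we have $U(\lambda)\le\min\{(3p)^{-B},2^p\lambda\}$. For $\lambda\ge4^{-p}$, the first bound gives the required decay. For $\lambda<4^{-p}$, the second is at most $\sqrt\lambda$, which also suffices. Thus the learner's guarantee applies to this network.

**The output contains a periodic component.** Let $\psi(a)=\cos2\pi\theta(a)$ and $Z=\mathbb E_a[f_0(x)\psi(a)]$. The variable $Z$ is a centered Gaussian. With $F$ as in Lemma 3,
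$$\operatorname{Var}Z=\gamma\,\mathbb E_w\big(\mathbb E_a\langle w,c\rangle_+\psi\big)^2\ge\gamma\big(\mathbb E_aF(\theta)\cos2\pi\theta\big)^2 .$$
As $q$ is prime and $s\ne0$, $\theta$ is uniform on the multiples of $1/q$. The last expectation is therefore within $O(p/q)=o(p^{-1/2})$ of the integral in Lemma 3(iii). Hence $\operatorname{Var}Z\ge v^2$, where $v=\sqrt\gamma/p$.

**The learner must predict this component.** Set $n_0=\lceil N/v^2\rceil$ and $\delta=1/n_0$. Let $\hat f_0$ be the learner's prediction and $f_{\rm B}$ the posterior mean given $W$. By orthogonality of conditional expectation, the guarantee says that $\mathbb E(\hat f_0-f_{\rm B})^2\le\delta$.

Put $\hat Z=\mathbb E[\hat f_0\psi\mid\text{data}]$ and $Z_{\rm B}=\mathbb E[f_{\rm B}\psi\mid\text{data}]$. Then $\mathbb E(\hat Z-Z_{\rm B})^2\le\delta$. Also, $Z_{\rm B}$ is the posterior mean of $Z$. Its mean squared error is at most that of the empirical average of $y^{(0)}\psi$, which is at most $2/n_0$.

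It follows that $\mathbb E(\hat Z-Z)^2=o(v^2)$. Moreover, $\Pr(|Z|\ge v/2)>0.61$ and $\mathbb E\hat f_0^2\le4$. So, with probability at least $0.6$,
$$|\hat Z|\ge v/4\qquad\text{and}\qquad\mathbb E[\hat f_0^2\mid\text{data}]\le N. \tag{D.1}$$

**Simulating the data.** For every fixed $r$ we have $p\le N^2$ once $N$ is large. Hence $n_1=2n+n_0$ and $m$ are at most $N^{C_1}$, where $C_1$ does not depend on $r$. Choose $r>2C_1+2$.

Take $n_1$ challenge samples $(a_t,\vartheta_t)$. The $a_t$ are distinct with probability $1-o(1)$. Use Lemma 3(ii) to compute, to accuracy $N^{1-r}$, the symmetric matrix with entries
$$\tilde M_{tt'}=\gamma H_{c_t,c_{t'}}(\vartheta_t,\vartheta_{t'}).$$
If some $a_t$ coincide, or if $\tilde M+\sigma^2I$ is not positive definite, answer "uniform". Otherwise draw $m+1$ independent vectors from $\mathcal N(0,\tilde M+\sigma^2I)$. Give the learner the first $m$ on the first $2n$ inputs, and the last one on the remaining $n_0$ inputs.

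In the LWE case, with probability $1-o(1)$, each $\vartheta_t$ is within $N^{1-r}$ of $\theta(a_t)$ modulo one. By Lemma 3, $\tilde M$ is then within $O(N^{1-r})$ of the true Gram matrix in every entry. The Gaussian formula for relative entropy and Pinsker's inequality bound the total variation distance between simulated and true data by
$$O\big(m\,n_1N^{1-r}/\sigma^2\big)+o(1)=o(1).$$

**The test.** Take $J=\lceil N^4/v^2\rceil$ further challenge samples. Run the learner at each of their inputs, with the same training data and independent coins, and call the predictions $u_t$. If a run fails or exceeds its time bound, set $u_t=0$. Answer "LWE" exactly when
$$T^2>100\sum_tu_t^2,\qquad\text{where }\ T=\sum_tu_t\cos2\pi\vartheta_t .$$

In the uniform case, these $\vartheta_t$ are independent of the $u_t$. Hence $\mathbb E[T^2\mid u]=\frac12\sum_tu_t^2$, and the test accepts with probability at most $1/200$.

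In the LWE case, condition on data satisfying (D.1). The summands of $T$ are i.i.d., with mean $(1-o(1))\hat Z$ and second moment at most $N$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
$$|T|\ge Jv/10\qquad\text{and}\qquad\sum_tu_t^2\le JN^2 .$$
Since $Jv^2\ge N^4$, the test then accepts. Its acceptance probability is therefore at least $1/2$, which contradicts Assumption 3. $\square$

**Lemma 3.** *Each $\pi_t$ is a probability distribution whose coordinates have fourth moments $O(1)$. Let $w\sim\pi_t$, and let $c,c'\in\{0,1\}^d$ each have $p$ ones. Put $\theta=\langle t,c\rangle$ and $\theta'=\langle t,c'\rangle$ modulo one.*

*(i) The joint law of $\langle w,c\rangle$ and $\langle w,c'\rangle$ depends on $t$ only through $(\theta,\theta')$.*

*(ii) The function $H_{c,c'}(\theta,\theta')=\mathbb E\langle w,c\rangle_+\langle w,c'\rangle_+$ is $O(p^2)$-Lipschitz. It can be computed in polynomial time to any inverse-polynomial accuracy and failure probability. For $c=c'$ it is a function of $\theta$ alone.*

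*(iii) The function $F(\theta)=\mathbb E\langle w,c\rangle_+$ does not depend on $c$. It is bounded by $O(p)$, is $O(p)$-Lipschitz, and satisfies*
$$\Big|\int_0^1F(\theta)\cos2\pi\theta\,d\theta\Big|\gtrsim p^{-1/2}.$$

*Proof.* We have $|\rho(u)|+|\rho'(u)|\lesssim(1+|u|)^{-8}$, which gives the moment bound. The transform $\hat\rho(\alpha)=\int\rho(u)e^{2\pi i\alpha u}du$ is proportional to the eightfold convolution of the indicator of $[-1/32,1/32]$. It is therefore even and nonnegative, and it vanishes outside $(-1/4,1/4)$.

Let $[\alpha]$ denote a nearest integer to $\alpha$. Poisson summation gives
$$\sum_{u\in t_j+\mathbb Z}\rho(u)e^{2\pi i\alpha u}=\hat\rho(\alpha-[\alpha])\,e^{2\pi i[\alpha]t_j}. \tag{D.2}$$
At $\alpha=0$ this shows that the total mass is one.

(i) Put $\alpha_j=\alpha c_j+\alpha'c_j'$. The joint characteristic function at $(\alpha,\alpha')$ is
$$\prod_j\hat\rho(\alpha_j-[\alpha_j])\,e^{2\pi i[\alpha_j]t_j}.$$
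Suppose $c\ne c'$. Since the two vectors have equally many ones, there are coordinates $j_1$ and $j_2$ at which $(c_j,c_j')$ equals $(1,0)$ and $(0,1)$. The product thus vanishes unless both $\alpha$ and $\alpha'$ are at distance less than $1/4$ from an integer. In that case $[\alpha_j]=[\alpha]c_j+[\alpha']c_j'$, and the total phase is $\exp\big(2\pi i([\alpha]\theta+[\alpha']\theta')\big)$. If $c=c'$, the total phase is $\exp(2\pi i[\alpha+\alpha']\theta)$.

(ii) By (i), we may take $t_{j_1}=\theta$, $t_{j_2}=\theta'$ and all other entries zero. If $c=c'$, one coordinate suffices. As a function of one entry $t_j$, the expectation has the form $\sum_{u\in t_j+\mathbb Z}\rho(u)\chi(u)$, where $\chi(u)$ is the conditional expectation given $w_j=u$. We have $|\chi(u)|\lesssim(|u|+p)^2$ and, almost everywhere, $|\chi'(u)|\lesssim|u|+p$. Termwise differentiation gives the Lipschitz bound. The quantity being averaged has variance $O(p^4)$, so sampling from $\pi_t$ gives the computational claim.

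(iii) The size and Lipschitz bounds follow as in (ii). The characteristic function of $\langle w,c\rangle$ is $\hat\rho(\alpha-[\alpha])^pe^{2\pi i[\alpha]\theta}$. By (D.2) applied to the convolution power $\rho^{*p}$, this variable has mass $\rho^{*p}(u)$ at each $u\in\theta+\mathbb Z$. Therefore
$$\int_0^1F(\theta)\cos2\pi\theta\,d\theta=\int_0^\infty u\,\rho^{*p}(u)\cos2\pi u\,du .$$
Fourier inversion and evenness give
$$\rho^{*p}(u)\cos2\pi u=\int\hat\rho(\alpha)^p\cos\big(2\pi(1+\alpha)u\big)\,d\alpha .$$
Also, $\int_0^\infty ue^{-\varepsilon u}\cos(\zeta u)\,du\to-\zeta^{-2}$ as $\varepsilon\downarrow0$, uniformly for $\zeta\ge1$. Inserting the factor $e^{-\varepsilon u}$ and passing to the limit shows that the integral equals
$$-\int_{-1/4}^{1/4}\frac{\hat\rho(\alpha)^p}{4\pi^2(1+\alpha)^2}\,d\alpha .$$
Since $\hat\rho\ge0$ and $\hat\rho(\alpha)\ge1-O(\alpha^2)$, its absolute value is $\gtrsim p^{-1/2}$. $\square$

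## E Examples

### E.1 Proof of Example 1

Replace each neuron's direction by the center of its ball, keeping its scale. The feature vector changes by at most $\xi$ at every input, and now lies in a fixed subspace of dimension at most $r\xi^{-s}$. Hence $U(\lambda)\le r\xi^{-s}\lambda+\xi^2$. If $r\lambda\le1$, take $\xi=(r\lambda)^{1/(s+2)}$. Otherwise use $U\le1$. $\square$

### E.2 Proof of Example 2

There are $d$ neurons, each of squared norm at most $1/d$. Thus $\|W\|_F\le1$ and $U(\lambda)\le d\lambda$, and Theorem 2 gives the upper bound.

Every output of kernel ridge regression lies in a space $V\subset L^2(P_x)$ of dimension at most $2n$ that depends only on the inputs. Since the $\beta_j$ are isotropic, the risk is at least $\mathbb E\sum_l\operatorname{dist}(h_l,V)^2$.

Let $\chi_S=(-1)^{\sum_{j\in S}c_j}$. Extend $t\mapsto(-1)^t$ by zero to the negative integers and take second differences. This gives $\chi_S=\sum_la_lh_l$ with $|a_l|\le4d^2$. By Cauchy–Schwarz,
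$$\operatorname{dist}(\chi_S,V)^2\le16d^5\sum_l\operatorname{dist}(h_l,V)^2 .$$
The $2^{d-1}$ parities are orthonormal, so the average of the left side over $S$ is at least $1-2n/2^{d-1}\ge1/2$. $\square$
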